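\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lminp}{\lambda_{\min}^+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sqn}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\ADOM}{\textsf{ADOM}}

\title{A Small-Gain Proof of the Accelerated Rate of ADOM\\
on Time-Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem for \ADOM, the accelerated
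decentralized method of \citet{adom}. The algorithm, the assumptions, the
parameters and the rate are exactly those of the original theorem. The known
proof makes a three-term Lyapunov function contract at every step. We instead
bound a single number, the exponentially weighted $\ell^2$ norm of the sequence
of gradients. In this norm the error-feedback memory is controlled by the
triangle inequality, and no Lyapunov function has to be designed. The argument
also shows that the weighted errors are summable, and it adapts to networks that
are connected only over windows of time.
\end{abstract}

\section{Introduction}

Our subject is the {\em decentralized} solution of
\begin{equation}\label{eq:main}
  \min_{x\in\R^d}\ \sum_{i=1}^n f_i(x)
\end{equation}
by $n$ nodes, of which the $i$-th knows only $f_i$ and exchanges messages only
with its neighbors in a graph. All the $f_i$ are $L$-smooth and $\mu$-strongly
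convex, with $\mu>0$, and we write $\kappa\eqdef L/\mu$.

\subsection{Time-varying networks}

When the graph may change at every step, linear rates are attained by DIGing
\citep{diging} and PANDA \citep{panda}, but these rates are not accelerated.
\citet{adom} introduced \ADOM, a dual method that combines Nesterov momentum with
error feedback, and proved that it needs
$\cO(\chi\kappa^{1/2}\log\frac1\varepsilon)$ iterations. Here $\chi$ is the
condition number of the network (Section~\ref{sec:communication}).
\citet{adomplus} proved a matching lower bound. A better dependence on $\chi$ is
possible if the network changes slowly \citep{wave}.

\subsection{Analyses for time-varying networks}

The proof of \citet{adom} is the only proof of their theorem that we know.
\citet{adomplus} rely on it for \ADOM\ and carry its error-feedback idea over to
a primal method. \citet{yufereva} build on the theorem to compute Wasserstein
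barycenters. \citet{accgt} analyze a different algorithm, Acc-GT, by treating it
as an inexact accelerated method and bounding its consensus errors separately.

\section{Summary of Contributions}

\subsection{New proof}

We reprove Theorem~1 of \citet{adom} in full (Theorem~\ref{thm:main} below),
using only textbook facts about smooth and strongly convex functions. The whole
argument is in Appendices~\ref{app:lower}--\ref{app:main}.

\subsection{Ideas in the analysis}

We regard {\em a whole trajectory as one vector}, in a norm whose weights encode
the desired rate. The analysis then falls into two independent parts. The first
uses the objective and never mentions the memory. The second uses the memory and
no property of the objective. Comparing the two bounds the norm of the gradient
sequence, and that bound already gives the theorem.

The tools have earlier sources. Closing a loop of inequalities between weighted
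sequence norms is the {\em small-gain} method of control theory \citep{desoer}.
\citet{diging} brought it to time-varying networks, with a weighted supremum norm
and without acceleration. Exponentially weighted quadratic inequalities for
momentum methods appear in \citet{lessard}. Estimating one inner product from
both sides is the linear coupling of \citet{coupling}. \citet{stich} bound
weighted sums of error-feedback residuals for non-accelerated methods. From
\citet{adom} we keep the view of gossip as a contraction, the descent estimate
\eqref{eq:descent}, and the cancellation of $\Delta^k$ between two updates, which
underlies their ghost iterate. All three are derived below. Our contribution is
the resulting short route to the theorem.

\subsection{Comparison to the proof of \citet{adom}}

Most of the original proof is spent on showing that one weighted sum of a
distance, a function gap and the squared memory decreases at each step. Its main
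lemma carries all three quantities through thirteen displayed calculations.
Table~\ref{tbl:comparison} lists the steps that we avoid.

\begin{table}[ht]
\centering\small
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tbl:comparison}
\medskip
\begin{tabular}{|p{0.21\linewidth}|p{0.40\linewidth}|p{0.28\linewidth}|}
\hline
\bf Step & \bf \citet{adom} & \bf This paper\\
\hline\hline
Lyapunov function & three terms with matched weights & none\\
\hline
Memory & one-step recursion, from Young's inequality with a $\chi$-dependent
parameter & triangle inequality\\
\hline
Gradient--memory cross term & a second such Young inequality, balanced against
that recursion & Cauchy--Schwarz, once, at the end\\
\hline
Primal error & reassembled from the three terms of the Lyapunov function &
read off from the gradient\\
\hline
\end{tabular}
\end{table}

\section{Problem Formulation}

For $x=(x_1,\dots,x_n)\in(\R^d)^n$ let $F(x)\eqdef\sum_i f_i(x_i)$. Let
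$\cL\eqdef\{x: x_1=\dots=x_n\}$, and let $\mP$ be the orthogonal projector onto
$\cL^\perp$. Solving \eqref{eq:main} means finding the minimizer $x^*$ of $F$ on
$\cL$.

Because $F$ is $L$-smooth and $\mu$-strongly convex, its Fenchel conjugate $F^*$
is $\frac1\mu$-smooth and $\frac1L$-strongly convex, and $\nabla F^*$ is the
inverse of $\nabla F$ \citep[Theorems~4.20 and~5.26]{beck}. Optimality of $x^*$
gives $z^*\eqdef\nabla F(x^*)\in\cL^\perp$. Since $\nabla F^*(z^*)=x^*\in\cL$,
the point $z^*$ minimizes $F^*$ on $\cL^\perp$. Thus
\[
  h(z)\eqdef F^*(z)-F^*(z^*)
\]
is nonnegative on $\cL^\perp$.

\section{Decentralized Communication}\label{sec:communication}

Communication at time $k$ is multiplication by a {\em gossip matrix} $\mW(k)$,
for instance the Laplacian of the current connected graph tensored with $\mI_d$.
As in \citet{adom}, each $\mW(k)$ is symmetric with kernel $\cL$, and its nonzero
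eigenvalues lie in a fixed interval $[\lminp,\lmax]\subset(0,\infty)$. Put
\[
  \chi\eqdef\lmax/\lminp,\qquad \mA_k\eqdef\mW(k)/\lmax .
\]
Then $\mA_k=\mP\mA_k=\mA_k\mP$, and the eigenvalues of $\mA_k$ on $\cL^\perp$ lie
in $[1/\chi,1]$. Hence
\begin{equation}\label{eq:gossip}
  \mA_k^2\preceq\mA_k,\qquad \tfrac1\chi\mP\preceq\mA_k,\qquad
  \norm{v-\mA_kv}\le\big(1-\tfrac1\chi\big)\norm{v}\quad(v\in\cL^\perp).
\end{equation}

\section{ADOM and its Analysis}

\ADOM\ starts from any $z^0=z_f^0\in\cL^\perp$ and any $m^0\in(\R^d)^n$, and
iterates
\begin{subequations}\label{eq:adom}
\begin{align}
  z_g^k&=\tau z^k+(1-\tau)z_f^k,\qquad x^k=\nabla F^*(z_g^k),\label{line:zg}\\
  \Delta^k&=\sigma\mW(k)(m^k-\eta x^k),\label{line:delta}\\
  m^{k+1}&=m^k-\eta x^k-\Delta^k,\label{line:m}\\
  z^{k+1}&=z^k+\eta\alpha(z_g^k-z^k)+\Delta^k,\label{line:z}\\
  z_f^{k+1}&=z_g^k-\theta\mW(k)x^k.\label{line:zf}
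\end{align}
\end{subequations}
By induction, $z^k,z_f^k,z_g^k\in\cL^\perp$. The parameters of \citet{adom} are
\begin{equation}\label{eq:params}
  \alpha=\frac1{2L},\qquad \eta=\frac{2\sqrt{\mu L}}{7\chi},\qquad
  \theta=\frac\mu\lmax,\qquad \sigma=\frac1\lmax,\qquad
  \tau=\frac1{7\chi\sqrt\kappa}.
\end{equation}
They satisfy $\eta=2L\tau$, $\eta\alpha=\tau$ and
$\tau\le\frac1{7\chi}\le\frac17$.

\subsection{Analysis in a Weighted Norm}

We name the scaled gradient, the message sent in \eqref{line:delta}, and two
errors, all of them in $\cL^\perp$:
\[
  g^k\eqdef\eta\mP x^k,\qquad u^k\eqdef\mP m^k-g^k,\qquad
  e^k\eqdef z^k-z^*,\qquad y^k\eqdef z_g^k-z^*.
\]
A letter without a superscript stands for the whole sequence. Let
$\rho\eqdef1-\tau$, fix a horizon $K\ge0$, and set
\[
  \ip vw_K\eqdef\sum_{k=0}^K\rho^{-k}\ip{v^k}{w^k},\qquad
  \sqn v_K\eqdef\ip vv_K .
\]
Shifting the index of summation shows that
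\begin{equation}\label{eq:shift}
  \text{if $v^{k+1}=w^k$ for all $k$, then}\quad
  \sqn v_K\le\sqn{v^0}+\rho^{-1}\sqn w_K .
\end{equation}
The two parts of the analysis are the following lemmas.

\begin{lemma}\label{lem:lower}
The updates \eqref{line:zg} and \eqref{line:zf} imply
\begin{equation}\label{eq:lower}
  2\ip ge_K\ \ge\ 24\chi\sqn g_K+2\tau\sqn y_K-4Lh(z^0).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:upper}
The updates \eqref{line:delta}--\eqref{line:z} imply
\begin{align}
  2\ip g{e+u}_K&\ \le\ 2\tau\sqn y_K+3\tau\sqn u_K+\sqn{e^0+\mP m^0},
  \label{eq:upper}\\
  \norm u_K&\ \le\ 2\chi\big(\norm g_K+\norm{\mP m^0}\big).\label{eq:gain}
\end{align}
\end{lemma}

Two comments explain how the lemmas fit together.
\begin{itemize}
\item Subtracting \eqref{eq:lower} from \eqref{eq:upper} eliminates both $e$ and
$y$. What remains involves only $g$ and $u$, and \eqref{eq:gain} bounds $u$ by
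$g$.
\item The terms containing $u$ cost $\cO(\chi)\sqn g_K$. The coefficient $24\chi$
that pays for them is $1/(2\chi\kappa\tau^2)$ rounded down. This is the reason
for taking $\tau$ of order $1/(\chi\sqrt\kappa)$.
\end{itemize}

\subsection{Main Convergence Theorem}

\begin{theorem}[\citealp{adom}]\label{thm:main}
For the iteration \eqref{eq:adom} with the parameters \eqref{eq:params}, there is
a constant $C>0$ such that, for all $k\ge0$,
\[
  \sqn{\nabla F^*(z_g^k)-x^*}\le
  C\left(1-\frac{\lminp}{7\lmax}\sqrt{\frac\mu L}\right)^k .
\]
\end{theorem}

We prove the stronger statement that the weighted errors have a finite sum:
\begin{equation}\label{eq:sum}
  \sum_{k=0}^\infty\rho^{-k}\sqn{x^k-x^*}\le
  \frac\kappa{\eta^2}\left(\sqn{\mP m^0}+\frac R{12\chi}\right),
  \qquad R\eqdef\sqn{e^0+\mP m^0}+4Lh(z^0).
\end{equation}
The original statement leaves $C$ unspecified. Our bound on the whole sum exceeds
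the value of $C$ found in the original proof by a factor $\cO(\chi)$ when
$m^0=0$, and $\cO(\chi^2)$ in general. This factor enters the iteration count
only inside the logarithm.

\subsection{Comparison with Results for Disconnected Networks}

DIGing, PANDA and Acc-GT tolerate graphs that are disconnected at individual
steps, a case not treated by \citet{adom,adomplus}. Since our argument does not
ask for progress at every step, it extends to this case. The extension plays no
role in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:joint}
Replace the assumptions of Section~\ref{sec:communication} by the following. The
matrices $\mA_k=\mW(k)/\lmax$ are symmetric with $0\preceq\mA_k\preceq\mP$, and
for some integer $T\ge1$,
\[
  \norm{(\mI-\mA_{k+T-1})\cdots(\mI-\mA_k)v}\le\tfrac12\norm v
  \qquad(k\ge0,\ v\in\cL^\perp).
\]
Use the parameters \eqref{eq:params} with $\chi\eqdef3T^{3/2}$. Then
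$\sqn{x^k-x^*}\le C(1-\tau)^k$ for some $C>0$ and all $k\ge0$.
\end{theorem}

The resulting complexity $\cO(T^{3/2}\kappa^{1/2}\log\frac1\varepsilon)$ has the
same form as that of single-loop Acc-GT \citep{accgt}.

\begin{thebibliography}{99}\small

\bibitem[Allen-Zhu and Orecchia(2017)]{coupling}
Z.~Allen-Zhu and L.~Orecchia. Linear coupling: An ultimate unification of
gradient and mirror descent. In {\em ITCS}, 2017.

\bibitem[Beck(2017)]{beck}
A.~Beck. {\em First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Desoer and Vidyasagar(1975)]{desoer}
C.~A. Desoer and M.~Vidyasagar. {\em Feedback Systems: Input-Output Properties}.
Academic Press, 1975.

\bibitem[Dvinskikh et~al.(2026)]{wave}
D.~Dvinskikh, A.~Novitskii, D.~Yarmoshik, A.~Rogozin, V.~Matyukhin, and
A.~Gasnikov. Accelerated consensus and decentralized optimization over slowly
varying networks. arXiv:2609.33824, 2026.

\bibitem[Kovalev et~al.(2021a)]{adom}
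D.~Kovalev, E.~Shulgin, P.~Richt\'arik, A.~Rogozin, and A.~Gasnikov. ADOM:
Accelerated decentralized optimization method for time-varying networks. In
{\em ICML}, 2021. arXiv:2102.09234.

\bibitem[Kovalev et~al.(2021b)]{adomplus}
D.~Kovalev, E.~Gasanov, P.~Richt\'arik, and A.~Gasnikov. Lower bounds and optimal
algorithms for smooth and strongly convex decentralized optimization over
time-varying networks. In {\em NeurIPS}, 2021. arXiv:2106.04469.

\bibitem[Lessard et~al.(2016)]{lessard}
L.~Lessard, B.~Recht, and A.~Packard. Analysis and design of optimization
algorithms via integral quadratic constraints. {\em SIAM J. Optim.},
26(1):57--95, 2016.

\bibitem[Li and Lin(2021)]{accgt}
H.~Li and Z.~Lin. Accelerated gradient tracking over time-varying graphs for
decentralized optimization. arXiv:2104.02596, 2021.

\bibitem[Maros and Jald\'en(2018)]{panda}
M.~Maros and J.~Jald\'en. PANDA: A dual linearly converging method for
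distributed optimization over time-varying undirected graphs. In {\em IEEE CDC},
2018.

\bibitem[Nedi\'c et~al.(2017)]{diging}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for
distributed optimization over time-varying graphs. {\em SIAM J. Optim.},
27(4):2597--2633, 2017.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Stich and Karimireddy(2019)]{stich}
S.~U. Stich and S.~P. Karimireddy. The error-feedback framework: Better rates for
SGD with delayed gradients and compressed communication. arXiv:1909.05350, 2019.

\bibitem[Yufereva et~al.(2022)]{yufereva}
O.~Yufereva, M.~Persiianov, P.~Dvurechensky, A.~Gasnikov, and D.~Kovalev.
Decentralized convex optimization on time-varying networks with application to
Wasserstein barycenters. arXiv:2205.15669, 2022.

\end{thebibliography}

\appendix
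\part*{Appendix}

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
By \eqref{line:zf}, $z_f^{k+1}=z_g^k-\mu\mA_kx^k$. Smoothness of $h$ and
\eqref{eq:gossip} give
\begin{equation}\label{eq:descent}
  h(z_g^k)-h(z_f^{k+1})\ \ge\ \mu\ip{x^k}{\mA_kx^k}-\tfrac\mu2\sqn{\mA_kx^k}
  \ \ge\ \tfrac\mu{2\chi}\sqn{\mP x^k}.
\end{equation}
By \eqref{line:zg}, $\tau e^k=\tau(z_g^k-z^*)+\rho(z_g^k-z_f^k)$. Pair this with
$x^k=\nabla h(z_g^k)$, and use strong convexity for the first difference and
convexity for the second:
\begin{equation}\label{eq:convex}
  \tau\ip{x^k}{e^k}\ \ge\ h(z_g^k)-\rho h(z_f^k)+\tfrac\tau{2L}\sqn{y^k}.
\end{equation}
Add the two inequalities and multiply by $4L$. Since $e^k\in\cL^\perp$,
$4L\tau=2\eta$ and $2\mu L/(\chi\eta^2)=49\chi/2$,
\[
  2\ip{g^k}{e^k}\ \ge\ 24\chi\sqn{g^k}+2\tau\sqn{y^k}
  +4L\big(h(z_f^{k+1})-\rho h(z_f^k)\big).
\]
Sum with weights $\rho^{-k}$. The last bracket telescopes to
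$\rho^{-K}h(z_f^{K+1})-\rho h(z^0)\ge-h(z^0)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

\begin{proof}
Let $s\eqdef e+u$, and note that $\Delta^k=\mA_ku^k$. Applying $\mP$ to
\eqref{line:m}, and then adding \eqref{line:z}, gives in turn
\[
  u^{k+1}+g^{k+1}=u^k-\mA_ku^k,\qquad
  s^{k+1}+g^{k+1}=\rho s^k+\tau(y^k+u^k).
\]
Apply \eqref{eq:shift} to the second identity and use convexity of the squared
norm:
\[
  \sqn s_K+2\ip gs_K\ \le\ \sqn{s+g}_K
  \ \le\ \sqn{e^0+\mP m^0}+\sqn s_K+\tfrac\tau\rho\sqn{y+u}_K .
\]
This proves \eqref{eq:upper}, because
$\sqn{y+u}_K\le(\frac12+\frac13)(2\sqn y_K+3\sqn u_K)$ by Cauchy--Schwarz, and
$\frac12+\frac13\le\frac67\le\rho$.

Now apply \eqref{eq:shift} to the first identity, take square roots and use
\eqref{eq:gossip}:
\[
  \norm u_K-\norm g_K\ \le\ \norm{u+g}_K
  \ \le\ \norm{\mP m^0}+\rho^{-1/2}\big(1-\tfrac1\chi\big)\norm u_K .
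\]
As $\rho\ge1-\frac1\chi$, the last coefficient is at most
$(1-\frac1\chi)^{1/2}\le1-\frac1{2\chi}$. This proves \eqref{eq:gain}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $G\eqdef\norm g_K$ and $a\eqdef\norm{\mP m^0}$. Subtract \eqref{eq:lower}
from \eqref{eq:upper}, and then use Cauchy--Schwarz, \eqref{eq:gain} and
$3\tau\le\frac1{2\chi}$:
\[
  24\chi G^2\ \le\ R-2\ip gu_K+3\tau\sqn u_K
  \ \le\ R+(4\chi+2\chi)(G+a)^2\ \le\ R+12\chi(G^2+a^2).
\]
Hence $G^2\le a^2+R/(12\chi)$ for every $K$. Finally, strong convexity of $F$ and
of $F^*$, together with $x^*\in\cL$ and $y^k\in\cL^\perp$, gives
\begin{equation}\label{eq:primal}
  \mu\sqn{x^k-x^*}+\tfrac1L\sqn{y^k}\ \le\ 2\ip{x^k-x^*}{y^k}
  \ =\ 2\ip{\mP x^k}{y^k}\ \le\ L\sqn{\mP x^k}+\tfrac1L\sqn{y^k}.
\end{equation}
So $\sqn{x^k-x^*}\le\kappa\eta^{-2}\sqn{g^k}$, and letting $K\to\infty$ yields
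\eqref{eq:sum}. Each term of that sum is at most the total, which proves the
theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:joint}}

\begin{proof}
We still have $\mA_k=\mP\mA_k=\mA_k\mP$, so \eqref{eq:upper} and
\eqref{eq:primal} hold as before. We need substitutes for \eqref{eq:gain} and
\eqref{eq:lower}. Keep the notation $G$ and $a$, and let $\mB_k\eqdef\mI-\mA_k$,
which has norm at most one.

Given a sequence $v$ in $\cL^\perp$, define its residual $r$ by $r^0=v^0$ and
$r^{k+1}=v^{k+1}-\mB_kv^k$. Unrolling gives
$\norm{v^k}\le\sum_{j=0}^k2^{-\lfloor j/T\rfloor}\norm{r^{k-j}}$. A delay of $j$
steps multiplies $\norm\cdot_K$ by at most $\rho^{-j/2}$, and
$q\eqdef\rho^{-T/2}\le(1-T\tau)^{-1/2}\le\frac65$. By the triangle inequality,
\begin{equation}\label{eq:window}
  \norm v_K\le\sum_{j\ge0}2^{-\lfloor j/T\rfloor}\rho^{-j/2}\,\norm r_K
  \le\frac{Tq}{1-q/2}\norm r_K\le3T\norm r_K .
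\end{equation}
The residual of $u$ is $-g$, with $\mP m^0$ added at $k=0$. Thus
$\norm u_K\le3T(G+a)$, which replaces \eqref{eq:gain}.

From now on let $r$ be the residual of $g$, and put $H_k\eqdef h(z_g^k)\ge0$. The
convex and $\frac1\mu$-smooth function $h$ satisfies
$h(w)\ge h(z)+\ip{\nabla h(z)}{w-z}+\frac\mu2\sqn{\nabla h(w)-\nabla h(z)}$ for
all $w,z$ \citep[Theorem~2.1.5]{nesterov}. For $k\ge1$ take $z=z_g^k$ and
$w=z_g^{k-1}=z_f^k+\mu\mA_{k-1}x^{k-1}$. Since $\mP$ does not increase norms,
\begin{align*}
  \ip{x^k}{z_g^k-z_f^k}
  &\ge H_k-H_{k-1}+\tfrac\mu{2\eta^2}
    \big(\sqn{g^k}-2\ip{g^k}{\mB_{k-1}g^{k-1}}+\sqn{g^{k-1}}\big)\\
  &\ge H_k-H_{k-1}+\tfrac\mu{2\eta^2}\sqn{r^k}.
\end{align*}
As $z_g^0=z_f^0$, the final bound also holds for $k=0$ with
$H_{-1}\eqdef H_0+\frac\mu{2\eta^2}\sqn{r^0}$. Use it in place of convexity in
the derivation of \eqref{eq:convex}, multiply by $4L$, and sum with weights
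$\rho^{-k}$. The terms $H_k-\rho H_{k-1}$ telescope, and \eqref{eq:window} gives
\[
  2\ip ge_K-2\tau\sqn y_K+4LH_{-1}\ \ge\ \tfrac{49}2\rho\chi^2\sqn r_K
  \ \ge\ 189\,T^3\sqn r_K\ \ge\ 21\,TG^2 ,
\]
which replaces \eqref{eq:lower}. Put $R'\eqdef\sqn{e^0+\mP m^0}+4LH_{-1}$.
Combining the bounds as in Appendix~\ref{app:main}, with $\tau\le\frac1{21T}$,
\[
  21\,TG^2\ \le\ R'+(6T+27\tau T^2)(G+a)^2\ \le\ R'+16\,T(G^2+a^2).
\]
So $G$ is bounded uniformly in $K$, and \eqref{eq:primal} finishes the proof.
\end{proof}

\end{document}
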